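# NEARLY OPTIMAL BROADCAST INCREMENTAL ALGORITHMS FOR ARBITRARY FAMILIES OF SUBNETWORKS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of an average of smooth strongly convex functions over the common fixed points of nonexpansive mappings. The users who own the data form arbitrary, possibly overlapping subnetworks, which work independently between two contacts with a coordinator. We count only these rounds of coordination, and show that their number is governed by the value $\lambda$ of a semidefinite program attached to the network. For normalized data and small $\varepsilon$, a deterministic algorithm without metric projections reaches accuracy $\varepsilon$ in $O(\lambda\varepsilon^{-1}\log(1/\varepsilon))$ rounds. In an infinite-dimensional Hilbert space, every randomized method based on a bounded number of evaluations of the data needs $\Omega(\lambda\varepsilon^{-1}/\sqrt{\log 4\Delta})$ rounds, where $\Delta$ is the largest number of subnetworks containing one user. Without constraints, for a large condition number $\kappa$ and small $\varepsilon$, the optimal number of rounds is $\lambda\sqrt\kappa\log(1/\varepsilon)$ within a factor $O(\sqrt{\log 4\Delta})$. This factor is replaced by an absolute constant for disjoint subnetworks and for several overlapping families.

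**Key Words and Phrases:** Convex minimization problem, nonexpansive mapping, broadcast incremental algorithm, round complexity, lower bound.

**2020 Mathematics Subject Classification:** 47H05, 47J25, 90C25, 68Q17.

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathfrak I=\{1,\dots,I\}$ is a set of users. User $i$ owns a smooth strongly convex function $f_i:\mathcal H\to\mathbb R$ and a nonexpansive mapping $S_i:\mathcal H\to\mathcal H$. Together the users wish to

$$\text{minimize } f(x):=\frac1I\sum_{i\in\mathfrak I}f_i(x)\quad\text{subject to } x\in\bigcap_{i\in\mathfrak I}Fix(S_i).\tag{1.1}$$

Yamada's hybrid steepest descent method [21] treats such constraints by evaluating the mappings, without projecting onto their fixed point sets. It has two classical distributed forms, see [7].

(I) In a *broadcast* algorithm, a coordinator sends a point to all users and combines their replies.

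(II) In an *incremental* algorithm, a point travels from user to user, and each user modifies it.

Iiduka and Hishinuma [8] combined the two. In each round, groups of users called subnetworks work incrementally and in parallel, and the coordinator then combines their results. String-averaging methods [3] have the same structure and allow the groups to overlap. Liu, Petruşel, Qin and Yao [12] studied this scheme for general nonexpansive mappings, with each $f_i$ a sum of two functions. They suggest forming a subnetwork from a user and its neighbors, and their experiments show that the number of rounds depends strongly on the grouping. This raises a basic question: *given a family of subnetworks, how many rounds does the best algorithm need?*

Without constraints, answers are known for particular architectures. Let $\kappa$ be the condition number. Broadcast algorithms need order $\sqrt\kappa\log(1/\varepsilon)$ rounds under a span assumption [1]. There are sharp bounds for gossip networks [16] and for sequential access to the users [20]. Randomly distributed data allow fewer rounds [10], and limits on the number of participating users are studied in [18]. For parallel machines with stochastic gradients, the bounds of [19] match up to logarithms of the number of machines. We know of no such result for a prescribed general family of subnetworks, even without constraints.

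Let the subnetworks be nonempty proper subsets $\mathfrak I_t\subset\mathfrak I$, $t\in\mathfrak T=\{1,\dots,T\}$, which cover $\mathfrak I$. Put

$$\mathfrak T_i=\{t:i\in\mathfrak I_t\},\qquad K=\max_t|\mathfrak I_t|,\qquad \Delta=\max_i|\mathfrak T_i|.$$

A *weight matrix* is a nonnegative matrix $W=(w_{it})$ with $\sum_tw_{it}=1$ and $w_{it}=0$ for $t\notin\mathfrak T_i$. For vectors $y=(y_t)$ write $(Wy)_i=\sum_tw_{it}y_t$. For vectors $a=(a_i)$ with mean $\bar a$ write $\operatorname{Var}(a)=\frac1I\sum_i\|a_i-\bar a\|^2$. Define

$$\lambda=\min_W\ \max\left\{\operatorname{Var}(Wy)^{1/2}:\ y_t\in\ell^2,\ \|y_t\|\le1\right\}.\tag{1.2}$$

If every subnetwork proposes a point and every user averages the proposals it hears, then $\lambda$ is the disagreement left among the users.

In this paper we show that $\lambda$ answers the question up to logarithmic factors. For normalized data, small $\varepsilon$ and infinite-dimensional $\mathcal H$, the optimal number of rounds $N(\varepsilon)$ satisfies

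$$\frac{c}{\sqrt{\log4\Delta}}\cdot\frac\lambda\varepsilon\ \le\ N(\varepsilon)\ \le\ C\,\frac\lambda\varepsilon\log\frac1\varepsilon,$$

where $c,C>0$ are absolute constants. Without constraints, and for large $\kappa$, the optimal number $N_0(\varepsilon)$ satisfies

$$\frac{c}{\sqrt{\log4\Delta}}\cdot\lambda\sqrt\kappa\log\frac1\varepsilon\ \le\ N_0(\varepsilon)\ \le\ C\lambda\sqrt\kappa\log\frac1\varepsilon.$$

The ranges of the parameters are given in Corollary 1. The upper bounds come from one deterministic algorithm with a constant step. The lower bounds hold for randomized methods with any prescribed finite number of adaptive evaluations inside each subnetwork.

Section 2 collects the lemmas. Section 3 presents the algorithm, its convergence and the lower bounds. Section 4 treats concrete networks, for which the factor $\sqrt{\log4\Delta}$ is removed.

## 2. Preliminaries

For $a\in\mathcal H^I$ put $\|a\|_I^2=\frac1I\sum_i\|a_i\|^2$, and call $a$ *centered* if $\bar a=0$. For a positive probability vector $\pi$ on $\mathfrak T$ put $\|y\|_\pi^2=\sum_t\pi_t\|y_t\|^2$. The adjoint of $W$ for these norms is given by

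$$(W^*a)_t=\frac1{I\pi_t}\sum_iw_{it}a_i,\qquad\text{and}\qquad\sum_t\pi_t(W^*a)_t=\bar a.$$

Clearly $\lambda\le1$. Also $\lambda>0$, since otherwise some weight matrix would have equal rows, and some subnetwork would contain every user.

An operator $A$ is $1$-*strongly monotone* if $\langle Ax-Ay,x-y\rangle\ge\|x-y\|^2$. It is $1/L$-*cocoercive* if $L\langle Ax-Ay,x-y\rangle\ge\|Ax-Ay\|^2$.

**Lemma 1.** [2] *(i) A $\kappa$-Lipschitz gradient of a convex function is $1/\kappa$-cocoercive.*

*(ii) If $S$ is nonexpansive, then $\mathrm{Id}-S$ is $1/2$-cocoercive. If also $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$.*

*(iii) A $1$-strongly monotone, $\ell$-Lipschitz operator $A$ has a unique zero, and $\mathrm{Id}-\ell^{-2}A$ is a contraction with constant $\sqrt{1-\ell^{-2}}$.*

**Lemma 2.** *(i) There are a weight matrix $W$ and a positive probability vector $\pi$ such that*

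$$\|W^*a\|_\pi^2\le2\lambda^2\|a\|_I^2\quad\text{for all centered }a\in\mathcal H^I.\tag{2.1}$$

*(ii) There are vectors $\zeta_i,y_t$ in a Euclidean space such that $\zeta$ is centered, $\|\zeta\|_I\le1$, $\|y_t\|\le1$, and $\langle\zeta_i,y_t\rangle\ge\lambda/2$ whenever $t\in\mathfrak T_i$.*

*Proof.* (i) Take $W$ optimal in (1.2), and write $\operatorname{Var}(Wy)=\sum_{t,u}B_{tu}\langle y_t,y_u\rangle$ with $B\succeq0$. Semidefinite programming duality gives

$$\lambda^2=\max\{\operatorname{tr}BY:Y\succeq0,\ Y_{tt}\le1\}=\min\Big\{\sum_td_t:\operatorname{diag}(d)\succeq B\Big\}.$$

For an optimal $d$ put $\pi_t=\frac12(d_t/\lambda^2+1/T)$. Then $\operatorname{Var}(Wy)\le2\lambda^2\|y\|_\pi^2$ for all $y\in\mathcal H^T$. For centered $a$ and $y=W^*a$, we obtain

$$\|y\|_\pi^2=\langle a,Wy\rangle_I\le\|a\|_I\operatorname{Var}(Wy)^{1/2}\le\sqrt2\,\lambda\|a\|_I\|y\|_\pi.$$

(ii) Consider the matrices $\Gamma_{it}=\langle\zeta_i,y_t\rangle$ with $\zeta$ centered, $\|\zeta\|_I\le1$ and $\|y_t\|\le1$. These conditions define a compact convex set of joint Gram matrices, so the matrices $\Gamma$ also form a compact convex set. By (1.2) and the minimax theorem,

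$$\lambda=\min_W\max_\Gamma\frac1I\sum_{i,t}w_{it}\Gamma_{it}=\max_\Gamma\frac1I\sum_i\min_{t\in\mathfrak T_i}\Gamma_{it}.\tag{2.2}$$

For an optimal $\Gamma$, the numbers $m_i=\min_{t\in\mathfrak T_i}\Gamma_{it}$ have mean $\lambda$. Since $|m_i|\le\|\zeta_i\|$, we have $\operatorname{Var}(m)\le1$. The vectors $(\zeta_i,\lambda-m_i)/\sqrt2$ and $(y_t,1)/\sqrt2$ have the required properties. □

Formula (2.2) expresses $\lambda$ as a semidefinite program. Related programs occur in worst-case mean estimation [4] and in the theory of reweighted eigenvalues [9]. Our lower bounds use the following object.

**Definition 1.** A *barrier of strength* $\sigma>0$ consists of a random set $Z\subset\mathfrak T$ and real random variables $\beta_i$, $i\in\mathfrak I$, such that $\sum_i\beta_i=0$, $\mathbb E\beta_i=0$, $\frac1I\sum_i\mathbb E\beta_i^2\le1$, and

$$\mathbb E\big[\beta_i\mathbf 1_{\{Z\cap M\ne\emptyset\}}\big]\ge\sigma\quad\text{for all }i\in\mathfrak I\text{ and }\emptyset\ne M\subset\mathfrak T_i.\tag{2.3}$$

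Taking $\zeta_i=\beta_i$ and $y_t=\mathbf 1_{\{t\in Z\}}$ in (2.2) shows that $\sigma\le\lambda$.

**Lemma 3.** *(i) There is a barrier of strength $\lambda/(12\sqrt{\log4\Delta})$.*

*(ii) Let $A$ be a random set of exactly $pI$ users, $0<p<1$, which contains each user with probability $p$ and misses each subnetwork with probability at least $1/2$. Then there is a barrier of strength $\sqrt p/2$.*

*(iii) If $K\le I/2$, there is a barrier of strength $1/(8\sqrt{\min\{K,\Delta\}})$.*

*Proof.* (i) We use Gaussian projection and a random threshold, as in Cheeger inequalities for vertex expansion [9]. Take the vectors of Lemma 2 (ii). Let $g$ be a standard Gaussian vector, and let $\tau$ be independent and uniform on $[-R,R]$, where $R=\sqrt{2\log4\Delta}$. Put

$$Z=\{t:\langle g,y_t\rangle\ge\tau\},\qquad\beta_i=\langle g,\zeta_i\rangle.$$

Only (2.3) needs proof. Let $m(g)=\max_{t\in M}\langle g,y_t\rangle$, and let $\psi$ be the distribution function of $\tau$. For $s\ge0$ we have $m(g+s\zeta_i)\ge m(g)+s\lambda/2$. Gaussian integration by parts for the Lipschitz function $\psi\circ m$ gives

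$$\mathbb E\big[\beta_i\mathbf 1_{\{Z\cap M\ne\emptyset\}}\big]=\mathbb E\big[\partial_{\zeta_i}(\psi\circ m)(g)\big]\ge\frac\lambda{4R}\,\mathbb P(|m(g)|<R)\ge\frac\lambda{8R}.$$

The last step uses $\mathbb P(|m(g)|\ge R)\le2\Delta e^{-R^2/2}=1/2$.

(ii) Put $Z=\{t:\mathfrak I_t\cap A=\emptyset\}$ and $\beta_i=(p-\mathbf 1_A(i))/\sqrt{p(1-p)}$. The event $Z\cap M\neq\emptyset$ has probability at least $1/2$. On this event $i\notin A$, so $\beta_i\ge\sqrt p$.

(iii) A uniformly random set of $\lfloor I/(2K)\rfloor$ users satisfies (ii) with $p\ge1/(4K)$. This gives strength $1/(4\sqrt K)$.

For the bound in $\Delta$, let $\tau$ be uniform on $(0,1)$. Given $\tau$, put each $t$ into $Z$ independently with probability $\tau^2$, and set

$$\beta_i=\frac1{\tau\sqrt\Delta}\sum_t\Big(\mathbf 1_{\mathfrak I_t}(i)-\frac{|\mathfrak I_t|}I\Big)\big(\mathbf 1_Z(t)-\tau^2\big).$$

These variables have sum zero and mean zero, and $\frac1I\sum_i\mathbb E\beta_i^2\le\sum_t|\mathfrak I_t|/(I\Delta)\le1$. Given $\tau$, the expectation of $(\mathbf 1_Z(t)-\tau^2)\mathbf 1_{\{Z\cap M\neq\emptyset\}}$ is $\tau^2(1-\tau^2)^{|M|}$ if $t\in M$, and zero otherwise. Hence the left side of (2.3) is at least

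$$\frac{|M|}{2\sqrt\Delta}\int_0^1\tau(1-\tau^2)^{|M|}\,d\tau=\frac{|M|}{4\sqrt\Delta\,(|M|+1)}\ge\frac1{8\sqrt\Delta}.\qquad\square$$

The last lemma provides convex sets whose projections hide information. Let $\mathcal P$ be a finite family of commuting orthogonal projections on $\mathcal H$ which contains $\mathrm{Id}$ and is closed under products. Suppose that $r(P):=\dim\ker P<\infty$ for all $P\in\mathcal P$. For $v\in\mathcal H$, $\eta>0$ and $R\in\mathcal P$, define

$$D=\operatorname{conv}\bigcup_{P\in\mathcal P}\mathbb B\big(Pv,\eta r(P)\big),\qquad D^R=\operatorname{conv}\bigcup_{P\in\mathcal P}\mathbb B\big(RPv,\eta r(RP)\big),\tag{2.4}$$

where $\mathbb B$ denotes a closed ball. Both sets are weakly compact and convex. Moreover, $v\in D$ and $D^R\subset D$. The graded radii play the role of the tie-breaking terms in [5, 14].

**Lemma 4.** *There is $\tau>0$, depending only on $\eta$ and $\|v\|$, such that $Proj_Dx=Proj_{D^R}x$ whenever $R\in\mathcal P\setminus\{\mathrm{Id}\}$ and $\|x-Rx\|\le\tau\|x\|$.*

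*Proof.* Choose $\tau$ with $2\tau\|v\|(\eta+\|v\|)\le\eta^2$. It suffices to show that $\operatorname{dist}(x,D^R)\le\operatorname{dist}(x,D)$, and we may assume $x\notin D^R$.

The set $D$ is the union of the balls $\mathbb B(u,\eta r)$, where $u=\sum_P\nu_PPv$, $r=\sum_P\nu_Pr(P)$, and $\nu$ is a probability vector. Fix $\nu$, and let $p$ be the total weight of those $P$ with $RP\ne P$. Put $r'=\sum_P\nu_Pr(RP)$. Then

$$\mathbb B(Ru,\eta r')\subset D^R,\qquad r'\ge\max\{1,r+p\},\qquad\|u-Ru\|\le p\|v\|.$$

Let $d=\|x-Ru\|$. Since $d>\eta$, we have $\|x\|\le d+\|v\|\le d(\eta+\|v\|)/\eta$. Therefore

$$d^2-\|x-u\|^2\le2\langle x-Rx,u-Ru\rangle\le2\tau p\|x\|\|v\|\le\eta pd.$$

It follows that $d\le\|x-u\|+\eta p$, and so

$$\operatorname{dist}(x,D^R)\le d-\eta r'\le\|x-u\|-\eta r.$$

Taking the infimum over $\nu$ completes the proof. □

## 3. The algorithm, its convergence and its optimality

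**Assumption 1.** For some $\kappa\ge1$ the following conditions hold.

(i) Each $\nabla f_i$ is $1$-strongly monotone and $\kappa$-Lipschitz.

(ii) Each $S_i$ is nonexpansive, and the $S_i$ have a common fixed point.

(iii) The solution $x^*$ of (1.1) satisfies $\|x^*\|\le1$ and $\frac1I\sum_i\|\nabla f_i(x^*)\|^2\le1$.

Every problem satisfying the hypotheses of [12] takes this form after the objective and the variable are rescaled. A coordinator with data of its own is treated as one more user, forming a subnetwork by itself.

For $0<\varepsilon\le1/2$, we call $x$ an *$\varepsilon$-solution* if

$$f(x)-f(x^*)\le\varepsilon\qquad\text{and}\qquad\operatorname{res}(x):=\Big(\frac1I\sum_i\|x-S_ix\|^2\Big)^{1/2}\le\varepsilon.$$

**Definition 2.** An *$N$-round method*, $N\ge1$, has a random seed and a budget $q$. The budget may be arbitrarily large, but it is finite and the same for all instances. In each round, each subnetwork $t$ makes $q$ successive calls. A call names a user $i\in\mathfrak I_t$ and a point $x\in\mathcal H$, and returns $f_i(x)$, $\nabla f_i(x)$ and $S_ix$.

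Each call is a measurable function of the seed, all answers from earlier rounds, and the answers already obtained by the same subnetwork in the current round. The output is a measurable function of the seed and all answers.

Thus different subnetworks exchange information only between rounds, even when they overlap. A method that regroups the users as it runs is covered by listing all the groups it may use.

Let $N(\varepsilon)$ be the least $N$ for which some $N$-round method returns an $\varepsilon$-solution with probability at least $1/2$ on every instance satisfying Assumption 1. Define $N_0(\varepsilon)$ in the same way for the instances with all $S_i=\mathrm{Id}$.

Fix $W$ and $\pi$ as in Lemma 2 (i). For a parameter $\rho\ge0$ put

$$A_i=\nabla f_i+\rho(\mathrm{Id}-S_i),\qquad B_t=\frac1{I\pi_t}\sum_{i\in\mathfrak I_t}w_{it}A_i,\qquad L=\kappa+2\rho,\qquad h=\frac1{\lambda\sqrt{2L}}.$$

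---

**Algorithm 1.** The broadcast incremental algorithm with overlap correction

Start from $s_0=0\in\mathcal H^T$. For $n=0,1,\dots$ do the following.

1. The coordinator sends $s_{n,t}$ to subnetwork $t$. The subnetwork solves $y_t+hB_ty_t=s_{n,t}$ and returns $y_t$ and $A_iy_t$, $i\in\mathfrak I_t$.

2. The coordinator computes
$$r_t=2y_t-s_{n,t},\qquad a_i=\sum_tw_{it}A_iy_t,\qquad\hat y=\frac1I\sum_{i,t}w_{it}y_t,$$
$$s'_t=2\sum_u\pi_ur_u-r_t,\qquad s''_t=\hat y+h\big(W^*(a-\bar a)\big)_t.$$

3. The coordinator sets
$$s_{n+1}=\frac{s'+2hs''}{1+2h},\qquad x_{n+1}=\sum_t\pi_ts_{n+1,t}.$$

---

The point $s'$ is a Peaceman–Rachford step [11], whose rate for cocoercive, strongly monotone operators is studied in [6]. The point $s''$ uses a gradient correction in the spirit of [17]. It pools what each user has learned in its different subnetworks, and this is the source of the factor $\lambda$.

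**Theorem 1.** *Let Assumption 1 hold, and let $z$ be the zero of $\sum_iA_i$. Then Algorithm 1 satisfies*

$$\|x_n-z\|^2\le8(1+2h)^{-n},\qquad n\ge1.\tag{3.1}$$

*Suppose that $\rho=2/\varepsilon^2$, or that $\rho=0$ and all $S_i=\mathrm{Id}$. If*

$$n\ge\big(2+\lambda\sqrt{2L}\big)\log(23\kappa/\varepsilon),\tag{3.2}$$

*then every point within distance $\varepsilon/(8\kappa)$ of $x_n$ is an $\varepsilon$-solution. Such a point is computed by a deterministic $n$-round method.*

*Proof.* Each $A_i$ is $1$-strongly monotone. It is also $1/L$-cocoercive, by Lemma 1 and, for $\rho>0$, the inequality $\|u+v\|^2/L\le\|u\|^2/\kappa+\|v\|^2/(2\rho)$. In particular, $z$ exists and is unique. The family $a_i^*=A_iz$ is centered. Put

$$s_t^*=z+hB_tz=z+h(W^*a^*)_t,\qquad r_t^*=z-hB_tz.$$

Fix $n$ and define

$$\delta=\sum_t\pi_t\langle B_ty_t-B_tz,y_t-z\rangle=\frac1I\sum_{i,t}w_{it}\langle A_iy_t-A_iz,y_t-z\rangle.$$

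Since $s_{n,t}=y_t+hB_ty_t$ and $r_t=y_t-hB_ty_t$, we have $\|r-r^*\|_\pi^2=\|s_n-s^*\|_\pi^2-4h\delta$. The map $r\mapsto s'$ is the reflection in the subspace of constant families, and it sends $r^*$ to $s^*$. Hence

$$\|s'-s^*\|_\pi^2=\|s_n-s^*\|_\pi^2-4h\delta.\tag{3.3}$$

Jensen's inequality, strong monotonicity and cocoercivity give $\|\hat y-z\|^2\le\delta$ and $\|a-a^*\|_I^2\le L\delta$. The family $a-\bar a-a^*$ is the centered part of $a-a^*$, so its image under $W^*$ is orthogonal to the constant families. By (2.1),

$$\|s''-s^*\|_\pi^2=\|\hat y-z\|^2+h^2\|W^*(a-\bar a-a^*)\|_\pi^2\le\delta+2\lambda^2h^2L\delta=2\delta.\tag{3.4}$$

Combining (3.3) and (3.4) with the convexity of the squared norm, we obtain

$$\|s_{n+1}-s^*\|_\pi^2\le\frac{\|s_n-s^*\|_\pi^2}{1+2h}.\tag{3.5}$$

Next we compare $z$ with $x^*$. Since $A_ix^*=\nabla f_i(x^*)$,

$$\|z-x^*\|^2+\frac\rho2\operatorname{res}(z)^2\le\frac1I\sum_i\langle A_iz-A_ix^*,z-x^*\rangle=\langle\nabla f(x^*),x^*-z\rangle\le\|z-x^*\|.$$

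Thus $\|z-x^*\|\le1$ and $\rho\operatorname{res}(z)^2\le1/2$. Cocoercivity also gives $\|a^*\|_I\le\sqrt L+1$. It follows that

$$\|s^*\|_\pi^2\le\|z\|^2+\|a^*\|_I^2/L\le8.$$

As $\|x_n-z\|\le\|s_n-s^*\|_\pi$, inequality (3.5) yields (3.1).

For either choice of $\rho$ we have $\operatorname{res}(z)\le\varepsilon/2$, and

$$f(z)-f(x^*)\le\langle\nabla f(z),z-x^*\rangle=-\frac\rho I\sum_i\langle z-S_iz,z-x^*\rangle\le0.$$

The function $\operatorname{res}$ is $2$-Lipschitz. Since $\|\nabla f(z)\|\le1+\kappa$, we have $f(x)-f(z)\le3\kappa\|x-z\|$ when $\|x-z\|\le1$. So every point within $\varepsilon/(4\kappa)$ of $z$ is an $\varepsilon$-solution. Because $\log(1+2h)\ge2/(2+1/h)$, conditions (3.1) and (3.2) give $\|x_n-z\|\le\varepsilon/(8\kappa)$.

Finally, the equation in Step 1 is solved at a linear rate by the steepest descent iteration of Lemma 1 (iii). Each iteration is one incremental pass through $\mathfrak I_t$, in which every user adds its term to a running sum. The vector $s_{n+1}$ is a Lipschitz function of $s_n$ and $y$. All Lipschitz constants, and the norms $\|A_i0\|\le\sqrt I+L$, are bounded in terms of $\kappa$, $\varepsilon$ and the network. Hence a number of passes depending only on these quantities and $n$ produces $x_n$ with error at most $\varepsilon/(8\kappa)$. □

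**Remark 1.** Let $u_j$ be the output for $\varepsilon=2^{-j}$. Then $u_j\to x^*$ in norm. Indeed, $(u_j)$ is bounded, and its weak cluster points are feasible by Lemma 1 (ii). Hence $\liminf_j\langle\nabla f(x^*),u_j-x^*\rangle\ge0$, while strong convexity gives $\frac12\|u_j-x^*\|^2\le2^{-j}-\langle\nabla f(x^*),u_j-x^*\rangle$.

**Remark 2.** We do not use Theorem 1 of [12], which needs an extra hypothesis balancing its two step sizes. In the notation of that paper, take $\mathcal H=\mathbb R$, $\mathcal S^{(i)}=\mathrm{Id}$, $\mathcal F^{(i)}(x)=x^2/2$, $\mathcal G^{(i)}(x)=(x-1)^2/2$, $\mu=\nu=1$, $\lambda_n=1/2$ and $\alpha_n=2\beta_n=(n+2)^{-1/3}$. Every update then fixes $1/3$, whereas the solution is $1/2$.

We now turn to the lower bounds.

**Theorem 2.** *Let $\mathcal H$ be infinite-dimensional, and suppose that there is a barrier of strength $\sigma$.*

*(i) For all $\kappa\ge1$ and $0<\varepsilon\le1/2$, we have $N(\varepsilon)\ge\sigma/(9\varepsilon)$.*

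*(ii) For $\kappa\ge700/\sigma^2$ and $0<\varepsilon\le\kappa^{-2}$, we have $N_0(\varepsilon)\ge\frac1{105}\,\sigma\sqrt\kappa\log(1/\varepsilon)$.*

*Proof.* Consider an $N$-round method that succeeds with probability at least $1/2$ on every instance of the class in question. We build a chain of levels such that the coordinator can assemble one new level in a round, but no single subnetwork can.

*Step 1. The levels.* Replacing $\beta_i$ by $\mathbb E[\beta_i\mid Z]$, we may assume that the barrier is defined on a finite probability space $\Omega$ whose points have positive mass. Let

$$Y=L^2(\Omega)\oplus\mathbb R,\qquad e=(\mathbf 1,1)\in Y,\qquad X=Y^k,$$

where $k>N$ is chosen below. The $j$th factor of $X$ is called *level $j$*. The normalized indicators of points of $\Omega$ and the unit of $\mathbb R$, taken at all levels, form an orthonormal basis of $X$.

For $1\le j\le k$ and $\emptyset\ne M\subset\mathfrak T$, let $P_{j,M}$ be the coordinate projection that keeps the levels below $j$, annihilates the levels above $j$, and acts on level $j$ by

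$$(\varphi,b)\mapsto(\varphi\mathbf 1_{\{Z\cap M=\emptyset\}},0).$$

We have $P_{j,M}P_{j,M'}=P_{j,M\cup M'}$, and $P_{j,M}P_{j',M'}=P_{j,M}$ for $j<j'$. So the family

$$\mathcal P_i=\{\mathrm{Id}\}\cup\{P_{j,M}:1\le j\le k,\ \emptyset\ne M\subset\mathfrak T_i\}$$

is closed under products.

Embed $X$ into $\mathcal H$ by a linear isometry $U$, and let these projections act as the identity on $X^\perp$. Let $Q$ be the orthogonal projection onto the levels above $N$. In both instances below, $D_i$ is the set (2.4) built from $\mathcal P_i$, a vector $v_i\in X$ and a number $\eta$ independent of $U$. The answer of user $i$ at $x$ is a fixed function of $x$ and $Proj_{D_i}(cx)$, for a fixed $c>0$.

*Step 2. For every $\tau>0$, there are an embedding and a seed for which the output $\hat x$ is an $\varepsilon$-solution and*

$$\|Q\hat x\|\le\tau\|\hat x\|.\tag{3.6}$$

We use a random rotation, as in [20]. Decrease $\tau$ so that Lemma 4 applies to every $D_i$. Let $m=\dim X$, and let $U$ be a uniformly random isometry into a fixed subspace of dimension $d>m$.

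For subnetwork $t$ in round $n$, put $R=P_{n,\{t\}}$. This projection belongs to $\mathcal P_i$ for every $i\in\mathfrak I_t$. Call a basis vector *visible* if $R$ fixes it, and *hidden* otherwise. Consider a modified run in which the calls of this subnetwork in this round are answered with $D_i^R$ in place of $D_i$.

The set $D_i^R$ depends on $U$ only through the visible vectors. The answers from earlier rounds depend only on the levels below $n$, which are visible. So, in the modified run, each point $x$ called by subnetwork $t$ in round $n$ is a function of the seed and the visible vectors. Given these, each hidden vector is uniform on the unit sphere of a subspace of dimension at least $d-m$. Markov's inequality gives

$$\mathbb P\big(\|x-Rx\|>\tau\|x\|\big)\le\frac m{(d-m)\tau^2}.$$

The output of the modified run depends only on the seed and the first $N$ levels, so the same bound holds for the failure of (3.6).

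There are $NTq+1$ such events. For large $d$, none occurs with probability greater than $1/2$. In that case Lemma 4 shows, call by call, that the modified run equals the true run. The true run succeeds with probability at least $1/2$, which proves the claim.

*Step 3. Proof of (i).* Take $k=2N$, and let $v\in X$ have $e/(2\sqrt N)$ at every level. Then $\|v\|=1$. Put

$$v_i=v,\qquad S_i=Proj_{D_i},\qquad f_i(x)=\tfrac12\|x\|^2.$$

Since $v$ lies in every $D_i$, Assumption 1 holds, and every $\varepsilon$-solution has norm at most $2$.

Let $g_i\in X$ have $(2N\sigma^{-1}\beta_i,\,-\mathbf 1_{\{j>N\}})$ at level $j$. By (2.3) and $\mathbb E\beta_i=0$, every $P\in\mathcal P_i\setminus\{\mathrm{Id}\}$ satisfies

$$\langle g_i,v-Pv\rangle\ge\frac{2N-N}{2\sqrt N}>0.$$

Hence, for small $\eta$, we have $\langle g_i,y-v\rangle\le0$ for all $y\in D_i$. Taking $y=S_i\hat x$ gives $\langle g_i,\hat x-v\rangle\le\|g_i\|\,\|\hat x-S_i\hat x\|$. Since $\|g\|_I^2\le8N^3/\sigma^2+N\le9N^3/\sigma^2$, averaging yields

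$$\langle\bar g,\hat x-v\rangle\le3N^{3/2}\varepsilon/\sigma.$$

On the other hand, $\sum_i\beta_i=0$ implies $Q\bar g=\bar g$, $\|\bar g\|=\sqrt N$ and $\langle\bar g,v\rangle=-\sqrt N/2$. By (3.6) with $\tau=1/12$, we get $\langle\bar g,\hat x-v\rangle\ge\sqrt N/3$. Therefore $N\ge\sigma/(9\varepsilon)$.

*Step 4. Proof of (ii).* We first discard the users with large $\beta_i$. Norms of random variables are taken in $L^2(\Omega)$. Let $G=\{i:\|\beta_i\|\le4/\sigma\}$. Its complement has at most $\sigma^2I/16$ elements. So $b:=I/|G|\le16/15$, and the Cauchy–Schwarz inequality gives

$$\Big\|\frac1{|G|}\sum_{i\in G}\beta_i\Big\|=\frac1{|G|}\Big\|\sum_{i\notin G}\beta_i\Big\|\le\frac{b\sigma}4\le\frac\sigma2.$$

For $i\in G$, let $\beta_i'$ be $\beta_i$ minus this mean. Then

$$\sum_{i\in G}\beta_i'=0,\qquad\mathbb E\beta_i'=0,\qquad\sum_{i\in G}\|\beta_i'\|^2\le I,\qquad\|\beta_i'\|\le5/\sigma,$$

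and (2.3) holds for $\beta_i'$ with $\sigma/2$ in place of $\sigma$.

Put $k=N+1$ and

$$\ell=\kappa-1\ge\frac{699}{\sigma^2},\qquad\theta=\frac{13}{\sigma\sqrt\ell}<\frac12,\qquad\alpha_j=\Big(\frac{\theta(1-\theta)^{j-1}}{4\ell}\Big)^{1/2}.$$

For $i\in G$ define

$$b_i=2\|\beta_i'\|^2-b',\qquad\gamma_i=(\sqrt\ell\,\beta_i'-b\mathbf 1,\ b_i)\in Y,$$

where $b'$ is chosen so that $\sum_{i\in G}b_i=-I$. Then $0<b'\le3b$ and $|b_i|\le\ell/2$. In particular,

$$b_i^2/\ell\le\|\beta_i'\|^2+b'/2,\qquad\|\gamma_i\|^2=\ell\|\beta_i'\|^2+b^2+b_i^2.$$

These relations give

$$\frac1I\sum_{i\in G}\gamma_i=-e,\qquad\frac1I\sum_{i\in G}\|\gamma_i\|^2\le4\ell,\qquad\langle e,\gamma_i\rangle-\frac{\|\gamma_i\|^2}\ell\ge-\frac{3b'}2-b-\frac{b^2}\ell\ge-6.\tag{3.7}$$

Let $v=(\alpha_je)_{j\le k}$. Put $v_i=(\alpha_j\gamma_i)_{j\le k}$ for $i\in G$, and $v_i=0$ otherwise. Take all $S_i=\mathrm{Id}$. For $i\notin G$ set $f_i(x)=\frac12\|x\|^2$, and for $i\in G$ set

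$$f_i(x)=\frac\kappa2\|x\|^2-\frac1{2\ell}\operatorname{dist}(\ell x,D_i)^2,\qquad\text{so that}\qquad\nabla f_i(x)=x+Proj_{D_i}(\ell x).$$

All these gradients are $1$-strongly monotone and $\kappa$-Lipschitz.

We claim that $v$ is the minimizer. Let $i\in G$ and $P=P_{j,M}\in\mathcal P_i$. By (2.3), level $j$ contributes at least $\alpha_j^2(\sigma\sqrt\ell/2+\langle e,\gamma_i\rangle)$ to $\langle v,v_i-Pv_i\rangle$. Each level $l>j$ contributes $\alpha_l^2\langle e,\gamma_i\rangle$. Using (3.7) and $\sum_{l\ge j}\alpha_l^2\le\alpha_j^2/\theta$, we find

$$\langle v,v_i-Pv_i\rangle-\frac{\|v_i-Pv_i\|^2}\ell\ge\alpha_j^2\Big(\frac{\sigma\sqrt\ell}2-\frac6\theta\Big)>0.$$

This says that $\langle\ell v-v_i,Pv_i-v_i\rangle<0$. For small $\eta$ it follows that $\langle\ell v-v_i,y-v_i\rangle\le0$ for all $y\in D_i$, that is, $Proj_{D_i}(\ell v)=v_i$.

Hence $\nabla f_i(v)=v+v_i$ for every $i$. By (3.7) the mean of the $v_i$ is $-v$, so $x^*=v$. Since $\sum_j\alpha_j^2\le1/(4\ell)$, we also have $\|v\|\le1$ and $\frac1I\sum_i\|v+v_i\|^2\le\frac1I\sum_i\|v_i\|^2\le1$. Thus Assumption 1 holds.

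An $\varepsilon$-solution satisfies $\|\hat x-v\|^2\le2\varepsilon$, and so $\|\hat x\|\le2$. Moreover, $\|Qv\|=\sqrt2\,\alpha_{N+1}$. For small $\tau$, inequality (3.6) gives $\alpha_{N+1}^2\le2\varepsilon$. Therefore

$$e^{-2\theta N}\le(1-\theta)^N\le8\ell\varepsilon/\theta\le\kappa^{3/2}\varepsilon\le\varepsilon^{1/4}.$$

We conclude that $N\ge\log(1/\varepsilon)/(8\theta)\ge\sigma\sqrt\kappa\log(1/\varepsilon)/105$. □

Theorems 1 and 2, Lemma 3 (i) and the inequality $\sigma\le\lambda$ give the main conclusion.

**Corollary 1.** *Let $\mathcal H$ be infinite-dimensional. Let $\sigma=\lambda/(12\sqrt{\log4\Delta})$, or let $\sigma$ be the strength of any other barrier. There is an absolute constant $C$ with the following properties.*

*(i) If $0<\varepsilon\le\min\{1/2,\lambda,\kappa^{-1/2}\}$, then*

$$\frac\sigma{9\varepsilon}\le N(\varepsilon)\le C\,\frac\lambda\varepsilon\log\frac1\varepsilon.$$

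*(ii) If $\kappa\ge700/\sigma^2$ and $0<\varepsilon\le\kappa^{-2}$, then*

$$\frac{\sigma\sqrt\kappa}{105}\log\frac1\varepsilon\le N_0(\varepsilon)\le C\lambda\sqrt\kappa\log\frac1\varepsilon.$$

## 4. Applications

Each family below has a barrier whose strength is within an absolute constant of $\lambda$. In the ranges of Corollary 1, the number $N_0(\varepsilon)$ is then determined up to an absolute constant, and $N(\varepsilon)$ up to a factor $O(\log(1/\varepsilon))$. We write $\asymp$ for equality up to absolute constants.

**Example 1 (disjoint subnetworks).** Suppose that the subnetworks partition $\mathfrak I$, as in [8, 12]. Then $\Delta=1$ and

$$\lambda\asymp\sqrt{1-K/I}.$$

To see this, put $p=1-K/I$. Comparing each $(Wy)_i$ with the proposal of a largest subnetwork gives $\lambda^2\le4p$. Conversely, some union of subnetworks contains a fraction $u$ of the users with $\min\{u,1-u\}\ge p/3$. If $K\ge I/3$, take a largest subnetwork; otherwise add subnetworks until $u\ge1/3$. Choosing $y_t=1$ on this union and $y_t=-1$ elsewhere gives $\lambda^2\ge4u(1-u)\ge2p/3$.

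Thus a fixed partition into $T\ge2$ equal subnetworks has $\lambda\asymp1$, just as the pure broadcast architecture does. This worst-case statement does not conflict with the gains seen in [12] on randomly generated data.

**Example 2 (local subnetworks).** Suppose that the users can be arranged on a cycle so that each subnetwork lies within $I/4$ consecutive users. This holds for the closed neighborhoods of a square grid of side at least $9$, listed row by row. A uniformly random arc of $\lceil I/4\rceil$ users satisfies Lemma 3 (ii). Hence there is a barrier of strength $1/4$, and $\lambda\asymp1$, however much the subnetworks overlap.

**Example 3 (well mixed subnetworks).** Let $K\le I/2$. By Lemma 3 (iii), every family has a barrier of strength $1/(8\sqrt{\min\{K,\Delta\}})$. So subnetworks cannot reduce $N_0(\varepsilon)$ by more than a factor of order $\sqrt{\min\{K,\Delta\}}$, whatever their number. We give three families that attain this limit.

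Suppose that all subnetworks have $K$ users and all users lie in $\Delta$ subnetworks. Take $w_{it}=1/\Delta$ for $t\in\mathfrak T_i$, and $\pi_t=1/T$. Then $(W^*a)_t$ is the mean of $a$ over $\mathfrak I_t$. By duality, $\lambda$ is at most the norm of $W^*$ on centered families.

(a) Take all sets of $K$ users. The variance formula for sampling without replacement gives $\lambda\le1/\sqrt K$.

(b) Let $K$ be prime and $1\le\Delta\le K$. Take $\mathfrak I=\mathbb F_K^2$ and all lines in $\Delta$ chosen directions. On centered families, the averaging operators along different directions are projections with mutually orthogonal ranges. Hence $\lambda\le1/\sqrt\Delta$.

(c) Take the closed neighborhoods of a nonbipartite $(K-1)$-regular Ramanujan graph [13]. Its nontrivial adjacency eigenvalues have modulus at most $2\sqrt{K-2}$. Hence $\lambda\le(1+2\sqrt{K-2})/K\le3/\sqrt K$.

The neighborhood rule suggested in [12] therefore reduces $N_0(\varepsilon)$ by a factor of order $\sqrt K$ on a Ramanujan graph, and by at most a constant on the networks of Example 2.

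**Remark 3.** Quadratic functions could not have been used to prove Theorem 2 (ii). Consider family (a), and suppose that the $f_i$ are quadratic with Hessians $H_i$ and mean Hessian $\bar H$. For $m\le K$, the vector $\bar H^mu$ is the mean of the vectors $H_{i_m}\cdots H_{i_1}u$, and each of these can be computed within one subnetwork. One round thus yields $K$ further Krylov vectors. Chebyshev iteration then needs only $O(1+K^{-1}\sqrt\kappa\log(\kappa/\varepsilon))$ rounds, whereas $N_0(\varepsilon)\asymp K^{-1/2}\sqrt\kappa\log(1/\varepsilon)$ in the range of Corollary 1 (ii).

## 5. Conclusion

For smooth strongly convex minimization over common fixed points in an infinite-dimensional Hilbert space, the number $\lambda$ determines, up to logarithmic factors, how many coordination rounds a given family of subnetworks needs to reach a small error. It can be computed from the network alone, and one algorithm is nearly optimal for every family. Two gaps remain: the factor $\sqrt{\log4\Delta}$ for general families, and the factor $\log(1/\varepsilon)$ in the constrained case. We have not tried to minimize the number of evaluations within a round.
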